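\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Beta}{{\boldsymbol\beta}}
\newcommand{\Th}{{\boldsymbol\theta}}
\newcommand{\XI}{{\boldsymbol\xi}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\inv}{^{-1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Regression of ranked responses with Gaussian covariates:\\
when the Hellinger modulus of the errors determines the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy is lost when the responses in a regression are
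replaced by their ranks. The model is $Y_i=F(\x_i'\Beta_0+\varepsilon_i)$, with
standard Gaussian covariates of dimension $2\le p\le n$, a unit vector $\Beta_0$
and a known error density. The $n$ responses are ranked within plates of size
$m$, $2\le m\le n$, and the increasing function $F$ may change between plates.
Let $h(t)$ be the Hellinger distance between the error density and its shift by
$t$. Suppose that, for small $t$, the ratio $h(t)/t^\gamma$ is increasing up to a
constant factor for some $\gamma>1/4$, and that a bounded interval carries a
fixed share of $h(t)^2$. The density may have jumps, cusps or poles, or be
nowhere differentiable. We prove that the minimax rate from ranks is the rate from
raw responses plus $m\delta^2\sqrt{p/n}$, where $m\delta h(\delta)=1$. This holds
up to constants, uniformly in $n$, $p$ and $m$. The exponent $1/4$ is sharp: below
it, two densities with the same order of $h$ can have different rates. For a
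single plate and $h(t)^2\asymp t^\alpha$, the formula holds for all densities
satisfying the interval condition if and only if $\alpha\ge(7-\sqrt{33})/4$. The
lower bound rests on a fractional analogue of Stam's inequality.
\end{abstract}

\section{Introduction}

Ranking is a simple way to remove an unknown monotone distortion from a
measurement, and sometimes a ranking is all that is recorded. \citet{donohue}
asked how much information about a regression parameter is destroyed in the
process. For Gaussian covariates and errors they proposed least squares on normal
scores, and found in simulations that it is competitive with least squares on the
raw responses. They then applied it to a bioassay in which each plate was ranked
separately.

A general answer has to account for the error distribution, the number of
covariates and the size of a plate. With raw responses the role of the errors is
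classical. The attainable rate is governed by the Hellinger distance between the
error density and its translates, and it is faster than $n^{-1/2}$ when the
density is rough. One might doubt that ranks can exploit such roughness, since a
rank by itself locates a response only to within $n^{-1/2}$. We show that they
can, down to an explicit resolution. Under the conditions below, this gives one
formula for the minimax rate in all dimensions and for all plate sizes. We also
find the degree of roughness at which any such formula must break down.

\subsection{A formula for the cost of ranking}

There are $n$ observations, called wells, on $n/m$ plates of $m$ wells each, where
$2\le m\le n$ and $2\le p\le n$. A single ranking of the whole sample is the case
$m=n$. We assume
\begin{itemize}
\item[(A1)] The $\x_i$ are independent $\N_p(0,I)$, and $\|\Beta_0\|=1$.
\item[(A2)] The $\varepsilon_i$ are independent of each other and of the $\x_i$,
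with known density $f$.
\item[(A3)] $Y_i=F_l(V_i)$ on plate $l$, where $V_i=\x_i'\Beta_0+\varepsilon_i$
and $F_l$ is strictly increasing.
\item[(A4)] We observe $\x_i$ and the rank of $Y_i$ within its plate, for
$i=1,\dots,n$.
\end{itemize}
By \emph{raw responses} we mean that $(\x_i,V_i)$ is observed instead. The
\emph{Hellinger modulus} of the errors is defined by
\[
h(t)^2=\int\big(\sqrt{f(y-t)}-\sqrt{f(y)}\big)^2dy .
\]
We use two conditions on it. For some $A\ge1$, some $\gamma\in(0,1]$ and all
$0<s\le t\le1/A$,
\begin{itemize}
\item[(H1)] $h(s)\le A(s/t)^\gamma h(t)$;
\item[(H2)] $h(t)^2\le A\int_{-A}^A\big(\sqrt{f(y-t)}-\sqrt{f(y)}\big)^2dy$.
\end{itemize}
If $h(t)^2\asymp t^\alpha$ near zero, then (H1) holds with $\gamma=\alpha/2$.
Condition (H2) says that the roughness of $f$ does not escape to infinity, and it
is automatic for bounded errors. Neither condition specifies the shape of $f$. Put
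\[
r_0=\inf\{t>0: nh(t)^2\ge p\}\wedge1,\qquad
\delta=\inf\{t>0: m\,t\,h(t)\ge1\}\wedge 1,\qquad
r_1=m\delta^2\sqrt{p/n}.
\]
Our main result, Theorem \ref{main}, states that under (A1)--(A4), (H1) with
$\gamma>1/4$, and (H2), the minimax rate for the angle between an estimate and
$\Beta_0$ is
\begin{equation}\label{eq:formula}
r_0\quad\text{from raw responses},\qquad r_0+r_1\quad\text{from ranks}.
\end{equation}

Here is an informal reading. Over $b$ consecutive ranks, the ordered responses
stray from their trend by about $\sqrt b/m$. The covariates of those $b$ wells
locate their common level to within $t$ once $bh(t)^2\approx1$. The two errors
balance at $t=\delta$. Ranking therefore acts like measuring $V_i$ with error
$\delta$. This leaves Fisher information of order $h(\delta)^2/\delta^2$ per well,
which corresponds to the rate $r_1$.

When $h(t)^2\asymp t^\alpha$ with $\alpha<1/2$, this picture can fail, because
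single pairs of nearly tied responses can be more informative than all the rest.
Theorem \ref{strong} gives a lower bound for this range and shows that symmetric
beta errors attain it. It also shows that gamma errors with the same $\alpha$ do
not attain it when $m=2$. So the exponent $1/4$ cannot be lowered, and below it no
formula in terms of $h$ is possible.

Section 2 reviews related work. Section 3 gives the lower bound, the estimator and
the treatment of strong singularities. Section 4 works out examples. Most lemmas
are proved in the appendix.

\section{Background}

\subsection{Rank correlation and normal scores}
The maximum rank correlation estimator of \citet{han} is $\sqrt n$-consistent and
asymptotically normal \citep{sherman}, as is the Spearman version of
\citet{cavanagh}. \citet{fan} study both in increasing dimension. These methods
allow general covariates and unknown errors, but they maximize a step function
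over $p$ dimensions. The normal scores estimator of \citet{donohue} avoids that
search by assuming Gaussian covariates. We make the same trade. Our estimator
consists of averages and one-dimensional searches, and it starts from a linear
rank estimator of the same kind as theirs.

\subsection{Rank likelihood}
\citet{pettitt} proposed inference from the likelihood of the ranks. For smooth
errors and fixed $p$, \citet{bickel} showed that ranks lose no asymptotic
information relative to observing $Y_i$ with $F$ unknown. \citet{hoff} give a
recent treatment that includes ordinal responses. This theory concerns constants
in the regular case $h(t)\asymp t$, where both terms in \eqref{eq:formula} have
order $\sqrt{p/n}$.

\subsection{Nonregular regression}
The link between rates and Hellinger distance goes back to \citet{lecam73} and
\citet{birge}. \citet[Chapters V and VI]{ih} treat densities with jumps and power
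singularities. For raw responses, \citet{smith} obtains the rate $n^{-1/\alpha}$
when the errors have an endpoint, and \citet{yi} study uniform errors in growing
dimension. \citet{neumeyer} combine one-sided errors with a parametric
transformation of the response. The raw rate $r_0$ is what this literature leads
one to expect, and we prove it only for comparison. The Fisher information of a
smoothed density, which $h(\delta)^2/\delta^2$ resembles, was used for location
estimation by \citet{gupta}.

\subsection{Fisher information of convolutions}
The inequality of \citet{stam} bounds the Fisher information of a convolution in
terms of that of its factors. \citet{bobkov} show that a convolution of three
densities of bounded variation has finite information, although the factors need
not. Lemma \ref{smooth} is a fractional statement of this type, for arbitrary
families of distributions. Its last step follows the argument by which
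\citet{marchaud} bounds first differences by second differences.

\subsection{Concomitants, tests and weights}
Our estimator borrows three devices. Concomitants are conditionally independent
given the order statistics \citep{bhattacharya}. A parameter can be selected by a
tournament of robust tests \citep{lecam73,birge,baraud}. Finally, weighting by the
inverse of the covariate density imitates a more convenient design \citep{ruud}.

\section{Minimax rates}

Assumptions (A1)--(A4) are in force throughout. Constants $c,C$ may depend on $f$,
$A$ and $\gamma$, but not on $n,m,p$ or $\Beta_0$. Let $\rho$ depend on $(n,m,p)$.
We call $\rho$ a \emph{lower rate} if every estimator satisfies
\[
\sup_{\Beta_0}\p[\angle(\hat\Beta,\Beta_0)\ge c\rho]\ge1/4 .
\]
We call it an \emph{upper rate} if for every $\epsilon>0$ some estimator satisfies
$\sup_{\Beta_0}\p[\angle(\hat\Beta,\Beta_0)>C_\epsilon\rho]\le\epsilon$. It is the
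\emph{minimax rate} if it is both.

For probability densities $q,q'$ write
\[
h(q,q')^2=\int(\sqrt q-\sqrt{q'})^2,\qquad
d(q,q')^2=\frac12\int\frac{(q-q')^2}{q+q'},\qquad \|\tau\|_q^2=\int\tau^2q .
\]
Then $d\le h\le\sqrt2\,d$, and $d$ is a metric \citep[Chapter 4]{lecam86}. Both
$h^2$ and $d^2$ are jointly convex and cannot increase under a Markov kernel. The
\emph{modulus} of a family of laws $(P_v)_{v\in\RR}$ is
$g(t)=\sup_vd(P_v,P_{v+t})$, and we put $g^*(s)=\sup_{0\le t\le s}g(t)$.

The function $h(t)$ is even, continuous, subadditive and positive for $t\ne0$.
Hence (H1) gives, for all real $\lambda$ and all $t$ in a bounded set,
\begin{equation}\label{eq:scale}
h(\lambda t)\le C(|\lambda|^\gamma+|\lambda|)\,h(t).
\end{equation}
In particular $h(t)\ge ct$ on $[0,1]$, and either $h(t)\asymp t$ or
$h(t)/t\to\infty$ as $t\to0$. We have $nh(r_0)^2\le p$ and $m\delta h(\delta)\le1$,
with equality when $r_0<1$ and when $\delta<1$ respectively. In all cases
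\begin{equation}\label{eq:r1}
2m\delta\ge1,\qquad r_1\asymp\frac{\delta}{h(\delta)}\sqrt{p/n}\le C\sqrt{p/n}.
\end{equation}

\subsection{The lower bound}

The first lemma drives the argument. When one rough family is smoothed by another,
their moduli multiply.

\begin{lem}\label{smooth}
Let $(P_v)$ have modulus $g$. Let $\zeta$ have a density $k$ whose translates have
modulus $\kappa$, and let $\omega$ be the modulus of $Q_u=\E P_{u+\zeta}$. Then
$\omega\le\min(g,\kappa)$ and
\begin{equation}\label{eq:mid}
d\big(Q_u,\tfrac12Q_{u-t}+\tfrac12Q_{u+t}\big)\le g(t)\kappa(t).
\end{equation}
Suppose that $g(t)\kappa(t)\le\sum_jK_j(t/s)^{\mu_j}$ for $0<t\le s$, a finite sum
with $K_j\ge0$ and positive exponents $\mu_j\neq1$. Then, with $C$ depending only
on the exponents,
\begin{equation}\label{eq:marchaud}
\omega(t)\le2(t/s)\,\omega^*(s)+C\sum_jK_j(t/s)^{\mu_j\wedge1},\qquad 0<t\le s .
\end{equation}
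\end{lem}

\begin{proof}
For $a,b\in\{0,t\}$ let $M_{ab}=k(v-u-b)\,dv\,P_{v+a}$, a joint law for $v$ and an
observation. Its second marginal is $Q_{u+a+b}$. Comparing $M_{00}$ with $M_{t0}$
and with $M_{0t}$ gives $\omega\le\min(g,\kappa)$.

The sum and the difference of the two laws $\frac12(M_{00}+M_{tt})$ and
$\frac12(M_{0t}+M_{t0})$ are
\[
\tfrac12\{k(v-u)\pm k(v-u-t)\}\,dv\,\{P_v\pm P_{v+t}\}.
\]
Their squared distance is therefore
\[
\frac12\int\frac{\{k(v-u)-k(v-u-t)\}^2}{k(v-u)+k(v-u-t)}\,d(P_v,P_{v+t})^2\,dv
\le\kappa(t)^2g(t)^2 .
\]
Passing to second marginals, and replacing $u$ by $u-t$, proves \eqref{eq:mid}.

Write $e=g\kappa$. By \eqref{eq:mid}, $Q_{u\pm t/2}$ is within $e(t/2)$ of
$\frac12Q_u+\frac12Q_{u\pm t}$. By \eqref{eq:mid} and convexity, this is within
$e(t)$ of $\frac34Q_{u\pm t}+\frac14Q_{u\mp t}$. The last two mixtures have the
same sum as $Q_{u+t}$ and $Q_{u-t}$, and half their difference. Their distance is
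thus exactly $\frac12d(Q_{u-t},Q_{u+t})$, and
\[
\omega(t)\le\tfrac12\omega(2t)+2e(t/2)+2e(t).
\]
Iterate until the argument of $\omega$ lies in $(s/2,s]$ and sum the geometric
series.
\end{proof}

Seen from one response, the neighboring order statistics resemble a random walk,
and their indices $\x_i'\Beta_0$ are noisy readings of that walk. The next lemma
bounds what the readings reveal about its starting point. The lemma after it
bounds what a ranking reveals about one well.

\begin{lem}\label{walk}
Assume (H1) with $\gamma<1/2$, and fix $\mu\in(0,1)$. Let $N=2m$, and let $S_i$ be
the partial sums of independent standard exponential variables, independent of the
errors. Let $P_v$ be the law of $(v+S_i/N-\varepsilon_i)_{i\ge1}$. Its modulus
satisfies
\[
g(t)\le C_\mu(t/\delta)^\mu+C_\mu h(1/N)(Nt)^{1/2+\gamma}\,1\{Nt\le1\},
\qquad0<t\le\delta .
\]
\end{lem}

Let $u_2,\dots,u_m$ be independent $\N(0,1)$ and set $u_1=u$. Let $\bar Q_u$ be
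the joint law of $(u_2,\dots,u_m)$ and the ranks of $(u_i+\varepsilon_i)_{i\le m}$.
Write $\omega_m$ for the modulus of $(\bar Q_u)$.

\begin{lem}\label{well}
Assume (H1). For all $t>0$,
\[
\omega_m(t)\le\begin{cases}
Ct\,h(\delta)/\delta,&\text{if }\gamma>1/4,\\
Ct\,h(\delta)/\delta+Ch(1/m)^2(mt)^{1/2+2\gamma},&\text{if }\gamma<1/4 .
\end{cases}
\]
\end{lem}

The ranks are dependent, but with Gaussian covariates a bound for one well is
enough.

\begin{lem}\label{fano}
For each $\mu\in(0,1]$ there is $c_\mu>0$ with the following property. Let
$0<r\le1/2$, and suppose that
\[
\omega_m(rt)\le c_\mu\sqrt{p/n}\,(t^\mu+t)\qquad\text{for all }t>0 .
\]
Then every estimator based on ranks has
$\sup_{\Beta_0}\p[\angle(\hat\Beta,\Beta_0)\ge r/4]\ge1/4$. The same holds for raw
responses, with $h$ in place of $\omega_m$.
\end{lem}

\begin{thm}\label{lower}
Under (H1), $r_0$ is a lower rate for raw responses and for ranks. If
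$\gamma>1/4$, then $r_0+r_1$ is a lower rate for ranks.
\end{thm}

\begin{proof}
For $\lambda\le1/2$, \eqref{eq:scale} gives
$h(\lambda r_0t)\le C\lambda^\gamma\sqrt{p/n}\,(t^\gamma+t)$. Lemma \ref{fano}
applies to raw responses with $r=\lambda r_0$ and a small constant $\lambda$. The
conclusion carries over to ranks, which are functions of the raw responses. If
$\gamma>1/4$, Lemma \ref{well} and \eqref{eq:r1} give
$\omega_m(\lambda r_1t)\le C\lambda t\sqrt{p/n}$, so Lemma \ref{fano} also applies
with $r=\lambda r_1$.
\end{proof}

\subsection{An estimator attaining the bound}

We start from a linear estimator. Average $\sign(Y_i-Y_j)(\x_i-\x_j)$ over at
least $cn$ disjoint pairs of wells, each pair on a common plate, and normalize. By
(A1) the summands have mean $c_f\Beta_0$. Gaussian integration by parts shows that
$c_f$ is four times the density of $V_1-V_2$ at zero, so $c_f>0$. The resulting
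\emph{pilot} satisfies
\begin{equation}\label{eq:pilot}
\E\angle(\hat\Beta^{\rm pilot},\Beta_0)^2\le Cp/n .
\end{equation}
This suffices when $h(t)\asymp t$, so for the next two lemmas we assume (H1), (H2)
and $h(t)/t\to\infty$.

Let the unit vector $\Beta$ be a current estimate, treated as fixed. Write
$\Beta_0=\Beta\cos s+\Th\sin s$, where $\Th$ is a unit vector orthogonal to $\Beta$
and the angle $s$ is small. Put $u_i=\x_i'\Beta$ and $a_i=\x_i'\Th$. The observed
ranks are those of
\[
\tilde V_i=V_i/\cos s=u_i+\tilde\varepsilon_i,\qquad
\tilde\varepsilon_i=a_i\tan s+\varepsilon_i/\cos s ,
\]
and $u_i$ is observed and independent of $\tilde\varepsilon_i$. Let $H$ be the
distribution function of $V_i$. It is known, and has the smooth positive density
$\phi*f$, where $\phi$ is the standard normal density. Put
$\ell=H\inv(2/3)-H\inv(1/3)$.

We use $k$ wells of a plate as \emph{standards}. They provide a curve $T$ from
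which the response of any other well on the plate can be read, given its rank
among them.

\begin{lem}\label{calib}
Let $\eta$ be sufficiently small, $s\le\eta$ and $k\eta h(\eta)\ge1$. There are a
random interval $I$ and a function $T:I\to[-C,C]$ with the following properties.
Both $1\{v\in I\}$ and $T(v)$ can be computed from the $u_i$ and ranks of the
standards, together with the rank of $v$ among their $\tilde V_i$. There is an
event $\mathcal E$ determined by the standards, with
$\p(\mathcal E^c)\le Ce^{-c/\eta}$, on which $I\subset[-C,C]$. Moreover
\[
\E\Big[1_{\mathcal E}\int_Ih(T(v)-v)^4\,dv\Big]\le Ch(\eta)^4,
\]
and $\E[1_{\mathcal E}(|I|-\ell)^2]\to0$ as $\eta\to0$, uniformly in $k$ and $s$.
\end{lem}

For a scale $\sigma\le1/A$ define a score function $\psi$ by
\[
\tau(y)=\frac{f(y-\sigma)-f(y)}{f(y-\sigma)+f(y)}\,1\{|y|\le A\},\qquad
\psi(y)=\frac1\sigma\int_0^\sigma\tau(y+t)\,dt ,
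\]
with $0/0=0$. By (H2),
\begin{equation}\label{eq:J}
J=\E\psi'(\varepsilon_1)
=\frac1\sigma\int_{-A}^A\frac{\{f(y-\sigma)-f(y)\}^2}{f(y-\sigma)+f(y)}\,dy
\asymp\frac{h(\sigma)^2}{\sigma}.
\end{equation}
On each plate take $k$ standards and $k$ further wells. For each of the $n'=kn/m$
further wells, use the curve of its own plate to form $\XI_i$, and update $\Beta$:
\begin{equation}\label{eq:update}
\XI_i=1\{\tilde V_i\in I\}\,\frac{\psi(T(\tilde V_i)-u_i)}{\phi(u_i)}\,(\x_i-u_i\Beta),
\qquad
\Beta^+\propto\Beta+\frac1{n'\ell J}\sum_i\XI_i .
\end{equation}

\begin{lem}\label{step}
There are $c_0,c_1>0$ such that, if $\sigma\le c_1$, $\eta=c_0\sigma$, $s\le\eta$
and $k\eta h(\eta)\ge1$, then
\[
\E\angle(\Beta^+,\Beta_0)^2\le\frac{s^2}{16}+\frac{Cp\,\sigma^2}{n'h(\sigma)^2}.
\]
With raw responses the same bound is attainable without the condition on $k$.
\end{lem}

\begin{thm}\label{upper}
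Under (H1), with any $\gamma>0$, and (H2), $r_0+r_1$ is an upper rate for ranks
and $r_0$ is an upper rate for raw responses.
\end{thm}

\begin{proof}
Let $M$ be large. Put $\sigma_j=2^jM\max(r_0,\delta)$ and $\eta_j=c_0\sigma_j$. If
$h(t)\asymp t$ or $\sigma_0>c_1$, then $\sqrt{p/n}\le C_M(r_0+r_1)$ and the pilot
suffices. Otherwise let $L$ be the largest index with $\sigma_L\le c_1$. In what
follows $c$ and $C$ do not depend on $M$.

Let $k_j=\lfloor c_2m2^{-\gamma j}\rfloor$, with $c_2$ so small that
$\sum_{j\ge0}2k_j\le m/2$. By \eqref{eq:scale},
$m\eta_jh(\eta_j)\ge c(2^jM)^{1+\gamma}$. For large $M$ and $0\le j\le L$ we
therefore have $k_j\ge cm2^{-\gamma j}$ and $k_j\eta_jh(\eta_j)\ge1$. Compute the
pilot from half of each plate. Then apply \eqref{eq:update} for $j=L,L-1,\dots,0$,
at scale $\sigma_j$ and with $2k_j$ fresh wells from each plate.

Let $s_j$ be the angle on entering stage $j$, and $s_{-1}$ the final angle. Let
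$G_j$ be the event that $s_i\le\eta_i$ for all $j<i\le L$, and put
$e_j=\E[s_j^21_{G_j}]$. By \eqref{eq:scale},
\[
\nu=\frac{p}{nh(\sigma_0)^2}\le CM^{-2\gamma},\qquad
h(\sigma_j)\ge c\,2^{\gamma j}h(\sigma_0).
\]
Since $\sigma_L\asymp1$, \eqref{eq:pilot} gives
$e_L\le C\nu\sigma_L^22^{-\gamma L}$. Lemma \ref{step} gives
\[
e_{j-1}\le e_j/16+C\nu\sigma_j^22^{-\gamma j}.
\]
By downward induction, $e_j\le C\nu\sigma_j^22^{-\gamma j}$ for $-1\le j\le L$.
Hence $\p(G_{-1}^c)\le\sum_{j=0}^Le_j/\eta_j^2\le C\nu$, and
\[
\p[s_{-1}>M\sigma_0\sqrt\nu\,]\le C\nu+CM^{-2}.
\]
The right side is small for large $M$, and $\sigma_0\sqrt\nu\le CM(r_0+r_1)$.

For raw responses, treat the sample as one plate and take $\sigma_j=2^jMr_0$. The
bound $k_j\ge cn2^{-\gamma j}$ now holds because $n2^{-2\gamma j}\ge c/\nu$, and
the rest is unchanged.
\end{proof}

Theorems \ref{lower} and \ref{upper} together give the main result.

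\begin{thm}\label{main}
Assume (A1)--(A4), (H1) with $\gamma>1/4$, and (H2). Uniformly over $2\le p\le n$
and plate sizes $2\le m\le n$, the minimax rate is $r_0$ from raw responses and
\[
r_0+m\delta^2\sqrt{p/n}
\]
from ranks.
\end{thm}

\subsection{Strong singularities}

If $h(t)^2\asymp t^\alpha$ near zero, with $0<\alpha\le2$, then
$\delta\asymp m^{-2/(2+\alpha)}$ and
\begin{equation}\label{eq:power}
r_0\asymp(p/n)^{1/\alpha},\qquad r_1\asymp m^{-(2-\alpha)/(2+\alpha)}\sqrt{p/n}.
\end{equation}
For $\alpha<2$ the beta$(\alpha,\alpha)$ and gamma$(\alpha)$ densities are both of
this type \citep[Chapters V and VI]{ih}. Both satisfy (H2), since the interval
$[0,t]$ alone contributes order $t^\alpha$ to $h(t)^2$. A third rate now appears:
\[
r_2=\Big(\frac p{nm}\Big)^{1/(1+2\alpha)} .
\]

\begin{lem}\label{beta}
For beta$(\alpha,\alpha)$ errors with $0<\alpha<1/2$, $r_2$ is an upper rate for
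ranks over the range of $(n,m,p)$ where $r_2\le r_1$.
\end{lem}

\begin{thm}\label{strong}
Assume (A1)--(A4) and $h(t)^2\asymp t^\alpha$ near zero, with $0<\alpha<1/2$.
\begin{itemize}
\item[(a)] $r_0+\min(r_1,r_2)$ is a lower rate for ranks.
\item[(b)] For beta$(\alpha,\alpha)$ errors it is the minimax rate. When $m=2$ it
has order $(p/n)^{1/(1+2\alpha)}$.
\item[(c)] For gamma$(\alpha)$ errors and $m=2$, $(p/n)^{1/b}$ is a lower rate,
where $b=\min(1+3\alpha,2)>1+2\alpha$.
\end{itemize}
Thus for no $\alpha<1/2$ does the order of $h$ determine the minimax rate from
ranks for all plate sizes.
\end{thm}

\begin{proof}
Lemma \ref{well} with $\gamma=\alpha/2$ gives
$\omega_m(t)\le C\sqrt{p/n}\,\{t/r_1+(t/r_2)^{1/2+\alpha}\}$. Apply Lemma
\ref{fano} with $r$ a small multiple of $\min(r_1,r_2)$. Together with Theorem
\ref{lower} this proves (a). Part (b) follows from (a), Theorem \ref{upper} and
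Lemma \ref{beta}.

For (c), let $K$ be the distribution function of $\varepsilon_2-\varepsilon_1$.
Given $(u_1,u_2)$, the ranking is a Bernoulli variable with mean $K(u_1-u_2)$.
From $f(y)\le Cy^{\alpha-1}$ we get $K'(y)\le C|y|^{2\alpha-1}$. The gamma hazard
rate is bounded on $[1,\infty)$, so $K'\le C\min(K,1-K)$ for $|y|\ge1$. Hence
$\sqrt K$ and $\sqrt{1-K}$ have bounded derivatives there. On $[-3,3]$, $K$ is
bounded away from $0$ and $1$. It follows that, for $t\le1$,
\[
\omega_2(t)^2\le Ct^2+C\int_{-2}^2\{K(y+t)-K(y)\}^2dy
\le Ct^{1+4\alpha}+Ct^2\int_t^3y^{4\alpha-2}dy\le Ct^b .
\]
For $t>1$ the bound $\omega_2(t)^2\le t^b$ is trivial. Apply Lemma \ref{fano} with
$\mu=b/2$.
\end{proof}

When the whole sample is ranked together, the formula survives somewhat longer.

\begin{cor}\label{single}
Assume (A1)--(A4) with $m=n$, and let $\alpha_*=(7-\sqrt{33})/4\approx0.314$. If
(H2) holds and $h(t)^2\asymp t^\alpha$ near zero with $\alpha_*\le\alpha\le2$, then
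$r_0+r_1$ is the minimax rate from ranks. If $\alpha<\alpha_*$ and $p$ is fixed,
beta$(\alpha,\alpha)$ errors have minimax rate $n^{-2/(1+2\alpha)}=o(r_1)$.
\end{cor}

\begin{proof}
Theorem \ref{upper} gives the upper rate, and Theorem \ref{lower} covers
$\alpha>1/2$. For $\alpha=1/2$ use Lemma \ref{well} with $\gamma=1/8$. At $t=r_1$
its extra term has order $n^{-1/2}(p^{1/2}n^{-1/10})^{3/4}\le\sqrt{p/n}$, so Lemma
\ref{fano} applies with $\mu=3/4$ and $r$ a small multiple of $r_1$. For
$\alpha<1/2$,
\[
r_2/r_1\asymp p^{\frac1{1+2\alpha}-\frac12}\;
n^{\frac{7\alpha-2-2\alpha^2}{(4+2\alpha)(1+2\alpha)}} .
\]
The exponent of $p$ is positive, and that of $n$ is nonnegative exactly when
$\alpha\ge\alpha_*$. Now apply Theorem \ref{strong}.
\end{proof}

\section{Application to ranking plate by plate}

Table \ref{tab} evaluates Theorem \ref{main} for several kinds of errors. Its last
row contains densities of very different shapes. Examples are gamma$(\alpha)$, the
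cusp $f(y)\propto\exp(-|y|^{(\alpha-1)/2})$ for $1<\alpha<2$, and the nowhere
differentiable density given by
\[
\sqrt{f(y)}\propto\phi(y)\sum_{j\ge0}2^{-j\alpha/2}(2+\cos2^jy).
\]
In the last example the order of $h$ follows from H\"older continuity and
Parseval's identity over one period.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}\hline\hline
errors & order of $h(t)^2$ & minimax rate from ranks\\\hline
finite Fisher information & $t^2$ & $\sqrt{p/n}$\\
triangular & $t^2\log(1/t)$ & $\sqrt{p/n}\,\{\log\min(m,2n/p)\}^{-1/2}$\\
bounded variation, with a jump & $t$ & $p/n+m^{-1/3}\sqrt{p/n}$\\
power modulus with (H2), $1/2<\alpha<2$ & $t^\alpha$ &
$(p/n)^{1/\alpha}+m^{-(2-\alpha)/(2+\alpha)}\sqrt{p/n}$\\\hline
\end{tabular}
\caption{Minimax rates under (A1)--(A4) for plates of size $m$.}\label{tab}
\end{table}

These rates say how large a plate must be. With finite Fisher information, plates
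of two wells already give the raw rate. In the last row, ranks give the raw rate
if and only if $m$ is at least of order $(n/p)^{1/2+1/\alpha}$. Since $m\le n$,
this is possible only when $p$ is at least of order $n^{(2-\alpha)/(2+\alpha)}$.
For uniform errors, for instance, the critical plate size is $(n/p)^{3/2}$, and a
complete ranking matches the raw rate exactly when $p$ is at least of order
$n^{1/3}$.

\section{Discussion}

We have shown, for Gaussian covariates and a known error density satisfying (H1)
with $\gamma>1/4$ and (H2), that the Hellinger modulus determines the cost of
ranking. That cost is expressed by the single resolution $\delta$. It disappears,
up to constants, once the dimension is so large that the raw rate is coarser than
$\delta$. For stronger singularities the shape of the density matters as well.

The lower bounds remain valid when the error density is unknown. The estimator does
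not, since it uses $f$ on the scale fixed by $\|\Beta_0\|=1$, as well as the
covariate distribution. It also splits the sample repeatedly, and we have not tried
to make its constants practical. We leave open adaptation to unknown errors,
non-Gaussian covariates, the boundary case $\gamma=1/4$ for general plate sizes,
and the exact rate for general densities below that boundary.

\section{Appendix}

\subsection{Proof of Lemma \ref{walk}}

Write $W_i=v+S_i/N-\varepsilon_i$. This is a translation family, so
$g(t)=d(P_0,P_t)$. Recall that $1/N\le\delta\le1$ and $N\delta h(\delta)\le2$.
Constants here may depend on $\mu$.

\emph{Scales above $1/N$.} Let $1/N\le s\le\delta$ and $L=\lceil3N^2s^2\rceil$.
Given $S_1,\dots,S_L$, the variables $W_1,\dots,W_L$ are independent with densities
$f(v+S_i/N-\cdot)$. The remaining sequence is conditionally independent of them,
with law $P_{v+S_L/N}$. Replacing the first $L$ densities by $f(i/N-\cdot)$ turns
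$P_v$ into
\[
P_v'=\bigotimes_{i\le L}f(i/N-\cdot)\otimes\E P_{v+S_L/N}.
\]
For $|v|\le s$, convexity, subadditivity of $h^2$ over products and
\eqref{eq:scale} give
\[
h(P_v,P_v')^2\le\sum_{i\le L}\E\,h\big(v+(S_i-i)/N\big)^2
\le CLh(s)^2\le C(s/\delta)^2 .
\]
Only the last factor of $P_v'$ depends on $v$. The gamma density of $S_L/N$ has
Fisher information $N^2/(L-2)\le s^{-2}$, so its translates have modulus at most
$t/s$. Fix $\mu'\in(\mu,1)$. Lemma \ref{smooth}, applied with
$g(t)\kappa(t)\le g^*(s)(t/s)^{\mu'}$, shows that
$d(P_0',P_t')\le C(t/s)^{\mu'}g^*(s)$ for $t\le s$. Therefore
\[
g^*(\lambda s)\le Cs/\delta+C\lambda^{\mu'}g^*(s),\qquad0<\lambda<1 .
\]
Choose $\lambda$ with $C\lambda^{\mu'}\le\lambda^\mu/2$, and put
$g_j=\lambda^{-j\mu}g^*(\lambda^j\delta)$. Then $g_0\le1$, and
$g_{j+1}\le C+g_j/2$ as long as $\lambda^j\delta\ge1/N$. Hence
$g^*(s)\le C(s/\delta)^\mu$ for $1/N\le s\le\delta$.

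\emph{Scales below $1/N$.} Put $z=Nt\le1$ and $K=(N\delta)^{-\mu}$. We know that
$g^*(1/N)\le CK$, that $h(1/N)\le Ch(\delta)\le CK$, and that
$h(t)\le Ch(1/N)z^\gamma$. Conditioning on the first step gives
\[
P_v=\E\big[f(v+S_1/N-\cdot)\otimes P_{v+S_1/N}\big].
\]
The family $f(w-\cdot)\otimes P_w$ has modulus at most $h+g$, and the translates
of the density of $S_1/N$ have modulus at most $z^{1/2}$. We apply
\eqref{eq:marchaud} twice with $s=1/N$. First, $(h+g)z^{1/2}\le CKz^{1/2}$ yields
$g(t)\le CKz^{1/2}$. This improves the product bound to
\[
(h+g)z^{1/2}\le Ch(1/N)z^{1/2+\gamma}+CKz^\mu .
\]
Both exponents are below one, so the second application bounds $g(t)$ by an
expression of the same form. Finally $Kz^\mu=(t/\delta)^\mu$. \qed

\subsection{Proof of Lemma \ref{well}}

Condition (H1) persists when $\gamma$ is decreased, so we may take $\gamma<1/2$.
We first embed the plate in a larger experiment. Let $(u_j)$ be a Poisson process
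of rate $N=2m$ on $\RR$, with independent marks $\varepsilon_j$ of density $f$. The
pairs $(u_j+\varepsilon_j,\varepsilon_j)$ form a marked Poisson process with the
same law. Given a level $v$, list the $u_j$ whose responses $u_j+\varepsilon_j$
exceed $v$, in increasing order of response. List the others in decreasing order of
response. The two lists are independent. The first has the law $P_v$ of Lemma
\ref{walk}. After a change of sign, the second has a law of the same form with $f$
reflected, and reflection does not change $h$. So the joint law $P_v^\pm$ of the
lists has a modulus $g$ obeying the bound of Lemma \ref{walk}.

Let $Q_u=\E P^\pm_{u+\varepsilon}$, where $\varepsilon$ is an independent error,
and let $\omega$ be its modulus. Given the two lists, retain each $u_j$ with
probability $\phi(u_j)$. The number retained is Poisson with mean $2m$, so it is at
least $m-1$ with a probability $q\ge1/2$ that does not depend on $u$. In that
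case choose $m-1$ retained points in random order. Report their indices and the
joint ranking of their responses and the level. Otherwise report a blank. This
Markov kernel sends $Q_u$ to a mixture of $\bar Q_u$ and the blank, with weights
$q$ and $1-q$. Hence $\omega_m\le\sqrt2\,\omega$.

Choose $\mu\in(1-\gamma,1)$. For $t\le\delta$, Lemma \ref{walk} and
\eqref{eq:scale} give
\[
g(t)h(t)\le Ch(\delta)(t/\delta)^{\mu+\gamma}+CK(t/\delta)^{1/2+2\gamma},\qquad
K=h(1/N)^2(N\delta)^{1/2+2\gamma}.
\]
Also $\omega\le h$. Lemma \ref{smooth} with $s=\delta$ yields
\[
\omega(t)\le Ch(\delta)\,t/\delta+CK(t/\delta)^{(1/2+2\gamma)\wedge1}.
\]
For $\gamma<1/4$ this is the claim. For $\gamma>1/4$ the claim follows from
$K\le Ch(\delta)^2(N\delta)^{1/2}\le Ch(\delta)$. For $t>\delta$ use
$\omega(t)\le h(t)\le Ch(\delta)\,t/\delta$. \qed

\subsection{Proof of Lemma \ref{fano}}

Take a $1/2$-separated set of $M\ge\max(2,e^{cp})$ unit vectors $\Th$ orthogonal to
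the first coordinate vector $\mathbf e_1$. Let $\Th$ be uniform on this set and put
$\Beta_0=\sqrt{1-r^2}\,\mathbf e_1+r\Th$. These parameters are at angles at least
$r/2$ from one another. If the conclusion failed, $\Th$ could be identified with
probability at least $3/4$. By Fano's inequality, the mutual information
$\mathcal I$ between $\Th$ and the data would then be at least the
Kullback--Leibler divergence of Bernoulli$(3/4)$ from Bernoulli$(1/M)$, which is at
least $cp$. It therefore suffices to prove that
$\omega_m(rt)\le\Omega(t^\mu+t)$ for all $t$ implies
$\mathcal I\le C_\mu n\Omega^2$.

Write $\x_i'\Beta_0=\bar u_i+ra_i$, where $\bar u_i=\sqrt{1-r^2}\,x_{i1}$ and
$a_i=\x_i'\Th$, and let $R$ denote the ranks. For every $\Th$ the $a_i$ are
independent standard normal variables, independent of $\bar u$. Using the law of
$R$ given $\bar u$ as a reference law, and then the chain rule and independence,
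\[
\mathcal I\le I(a;R\mid\bar u)\le\sum_{i=1}^nI(a_i;R\mid\bar u,a_{-i}).
\]
Given $\bar u_i$, the $i$th term is the mutual information between
$a\sim\N(0,1)$ and an observation $D\sim\bar Q_{\bar u_i+ra}$. Write
$a=\Phi\inv(w)$ with $w$ uniform on $(0,1)$, and let $G_D(w)$ be the square root of
the density of $D$ given $w$. This mutual information is the integral over $D$ of
$\Ent(G_D^2)$, where $\Ent(G^2)=\int_0^1G^2\log(G^2/\|G\|_2^2)$.

Let $G_0=G-\int_0^1G$ and $q=2/(1-\mu/4)$. Then
\[
\Ent(G^2)\le\Ent(G_0^2)+2\|G_0\|_2^2\le C_\mu\|G_0\|_q^2
\le C_\mu\iint\frac{\{G(w)-G(w')\}^2}{|w-w'|^{1+\mu/4}}\,dw\,dw' .
\]
The first inequality is the lemma of \citet{rothaus}. The second follows from
Jensen's inequality. The third is the fractional Sobolev embedding on an interval
\citep[Theorem 6.7]{dinezza}, since the double integral also dominates
$\|G_0\|_2^2$. Integrating over $D$ bounds the $i$th term by
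\[
C_\mu\Omega^2\iint\frac{(t^\mu+t)^2}{|w-w'|^{1+\mu/4}}\,dw\,dw',\qquad
t=|\Phi\inv(w)-\Phi\inv(w')| .
\]
Let $z=\min(w,w',1-w,1-w')$. Since $(\Phi\inv)'(w)\le C/\{w(1-w)\}$, we have
$t\le C\log(1+|w-w'|/z)\le C(|w-w'|/z)^{1/4}$. The integrand is thus at most
$C|w-w'|^{\mu/4-1}z^{-1/2}$, which is integrable. For raw responses replace $R$ by
$(V_i)$ and $\bar Q_u$ by $f(\cdot-u)$. \qed

\subsection{Proof of Lemma \ref{calib}}

\emph{Three estimates.} Let $|\tau|\le1$ vanish outside a set $S$, and let
$e=\|\sqrt q-\sqrt{q'}\|_{L^2(S)}$. The triangle and Schwarz inequalities give
\begin{equation}\label{eq:robust}
\|\tau\|_{q'}\le\|\tau\|_q+e,\qquad
\Big|\int\tau\,(q'-q)\Big|\le(2\|\tau\|_q+e)\,e .
\end{equation}

Next, let $f^\circ$ be the density of $\varepsilon_1/\cos s$. For a weight $\chi$
with $(1+|y|)|\chi(y)|\le C$,
\begin{equation}\label{eq:dilate}
\|\chi(\sqrt{f^\circ}-\sqrt f)\|_2\le Ch(\eta).
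\end{equation}
Indeed, $\varphi(y)=\eta\inv\int_0^\eta\sqrt{f(y+t)}\,dt$ satisfies
$\|\varphi-\sqrt f\|_2\le Ch(\eta)$ and $\|\varphi'\|_2=h(\eta)/\eta$. The function
$\varphi(y)-\varphi(y\cos s)=\int_{\cos s}^1y\varphi'(ty)\,dt$ has weighted norm at
most $C\eta\|\varphi'\|_2$. The normalizing factor $\sqrt{\cos s}$ contributes at
most $C\eta\le Ch(\eta)$.

Finally, let $\pi_v(u)=\phi(u)f(v-u)/H'(v)$. For $v,v'$ in a compact interval,
\begin{equation}\label{eq:pi}
h(\pi_v,\pi_{v'})\asymp h(v-v').
\end{equation}
The upper bound holds because $\phi$ is bounded and $H'$ is positive and
Lipschitz. For small $|v-v'|$, (H2) gives the lower bound $ch(v-v')-C|v-v'|$, which
suffices since $h(t)/t\to\infty$. For the remaining pairs use continuity and
compactness: $\pi_v=\pi_{v'}$ with $v\ne v'$ would make $f$ periodic.

The density $\tilde f$ of $\tilde\varepsilon_1$ is a mixture of translates of
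$f^\circ$, and $h(\tilde f,f^\circ)^2\le\E h(a_1\sin s)^2\le Ch(\eta)^2$. The
conditional density of $u_i$ given $\tilde V_i=v$ is proportional to
$\phi(u)\tilde f(v-u)$. By \eqref{eq:dilate}, it is within Hellinger distance
$Ch(\eta)$ of $\pi_v$ for bounded $v$.

\emph{Construction.} Let $U_{(1)}<\dots<U_{(k)}$ be the ordered values of $H(V_i)$
among the standards. Then $\tilde V_{(i)}=H\inv(U_{(i)})/\cos s$. Let $u_{[i]}$ be
the corresponding concomitants. Put $b=\lceil h(\eta)^{-2}\rceil$. The assumption
on $k$ gives
\[
\sqrt b/k\le C\eta,\qquad b/k\le C\eta/h(\eta)\to0 .
\]
Cover the ranks between $k/3$ and $2k/3$ by consecutive blocks of length $b$,
leaving fewer than $b$ over. Consider one block $\{i+1,\dots,i+b\}$. For $w$ in the
grid $\eta\mathbb Z\cap[1/5,4/5]$ define
\[
v_j(w)=H\inv\Big(w+\frac j{k+1}\Big),\qquad
\Delta(w,w')^2=\sum_{j=1}^bd(\pi_{v_j(w)},\pi_{v_j(w')})^2 .
\]
By \eqref{eq:pi} and \eqref{eq:scale},
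\begin{equation}\label{eq:sep}
\Delta(w,w')\asymp h(w-w')/h(\eta)\ge c(|w-w'|/\eta)^\gamma .
\end{equation}
Say that $w'$ \emph{beats} $w$ if $\sum_j\tau_j(u_{[i+j]})\ge0$, where
\[
\tau_j=\frac{\pi_{v_j(w')}-\pi_{v_j(w)}}{\pi_{v_j(w')}+\pi_{v_j(w)}} .
\]
Let $\hat w$ minimize $\Gamma(w)=\max\{\Delta(w,w'):w'\text{ beats }w\}$. Set
$T(v)=v_j(\hat w)$ for $\tilde V_{(i+j-1)}<v\le\tilde V_{(i+j)}$. Let $I$ be the
union of these intervals over all $j$ and all blocks.

\emph{Analysis.} Let $\mathcal E$ be the event that all the uniform order
statistics involved lie in $[1/4,3/4]$. Hoeffding's inequality gives
$\p(\mathcal E^c)\le Ce^{-ck}\le Ce^{-c/\eta}$. As $\eta\to0$ the endpoints of $I$
converge in probability to $H\inv(1/3)$ and $H\inv(2/3)$, uniformly in $k$ and
$s$. They are bounded on $\mathcal E$, which proves the statement about $|I|$.

For the given block put $D=\max_{j\le b}|U_{(i+j)}-U_{(i)}-j/(k+1)|$. Represent
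uniform spacings as normalized exponential variables and use Doob's inequality.
This gives $(\E D^5)^{1/5}\le C\sqrt b/k\le C\min(\eta,b/k)$. Let $w_*$ be the grid
point nearest $U_{(i)}$, and put $Z=1+D/\eta$. On $\mathcal E$,
\begin{equation}\label{eq:track}
|v_j(w_*)-v|\le C\eta Z\qquad\text{for }\tilde V_{(i+j-1)}\le v\le\tilde V_{(i+j)} .
\end{equation}

Condition on order statistics in $\mathcal E$. The $u_{[i+j]}$ are then
independent. By \eqref{eq:pi}, \eqref{eq:track} and the comparison of conditional
densities above, the squared Hellinger distances from their laws to the
$\pi_{v_j(w_*)}$ sum to at most $CZ^2$. Consider the test of $w'$ against $w_*$,
and write $\Delta=\Delta(w_*,w')$. Under the laws $\pi_{v_j(w_*)}$, the means of
the $\tau_j$ sum to $-\Delta^2$ and their second moments sum to at most
$2\Delta^2$. By \eqref{eq:robust}, the true mean of the statistic is at most
$-\Delta^2+C(\Delta+Z)Z$, and its variance is at most $C(\Delta+Z)^2$. If
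$\Delta\ge C'Z$ for a large constant $C'$, Bernstein's inequality shows that $w'$
beats $w_*$ with probability at most $e^{-c\Delta^2}$. With \eqref{eq:sep},
\[
\E[\Gamma(w_*)^4\mid U]\le CZ^4+\sum_{w'}\Delta(w_*,w')^4e^{-c\Delta(w_*,w')^2}
\le CZ^4 .
\]
One of $\hat w$ and $w_*$ beats the other, so
$\Delta(\hat w,w_*)\le\max\{\Gamma(\hat w),\Gamma(w_*)\}=\Gamma(w_*)$. By
\eqref{eq:sep} and \eqref{eq:track}, $h(T(v)-v)\le Ch(\eta)\{\Gamma(w_*)+Z\}$
throughout the part of $I$ belonging to this block. That part has length at most
$C(b/k+D)$. The block therefore contributes at most
\[
Ch(\eta)^4\,\E[(b/k+D)Z^4]\le Ch(\eta)^4\,b/k
\]
to the expected integral. There are at most $k/b$ blocks. \qed

\subsection{Proof of Lemma \ref{step}}

Condition on the standards of one plate and consider one further well, dropping
its subscript. Since $T$ is bounded and $\psi$ is supported in $[-A-1,A+1]$, the
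weight $1/\phi(u)$ is bounded wherever $\XI\ne0$. Write
$\x-u\Beta=a\Th+\mathbf z$, where $\mathbf z$ is a standard normal vector in $p-2$
dimensions, independent of $(u,a,\varepsilon)$. The weight cancels the density of
$u$. Substituting $v=u+\tilde\varepsilon$ and integrating by parts in $a$, we get
\begin{align*}
\E\XI&=\Lambda\,\Th\tan s,\qquad
\Lambda=\int_I\E\psi'(T(v)-v+\tilde\varepsilon)\,dv,\\
\E\|\XI\|^2&\le C\int_I\E\big[(p+a^2)\,\psi(T(v)-v+\tilde\varepsilon)^2\big]dv .
\end{align*}
These formulas always give $|\Lambda|\le C/\sigma$ and $\E\|\XI\|^2\le Cp$,
because the integrands vanish unless $|v-\tilde\varepsilon|\le C$.

We have $\|\tau\|_f\le\sqrt2h(\sigma)$. By \eqref{eq:robust},
$\|\tau(\cdot+t)\|_f\le Ch(\sigma)$ for $0\le t\le\sigma$. So the bounded functions
$\psi$ and $\sigma\psi'=\tau(\cdot+\sigma)-\tau$ both have $\|\cdot\|_f$ norm at
most $Ch(\sigma)$. On $\mathcal E$ and given $a$, let $q$ be the density of
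$T(v)-v+\tilde\varepsilon$. It is a translate of $f^\circ$. By \eqref{eq:scale} and
\eqref{eq:dilate},
\[
e=\|\sqrt q-\sqrt f\|_{L^2[-A-1,A+1]}\le Ch(T(v)-v)+C(1+|a|)h(\eta).
\]
Now \eqref{eq:robust} gives
\[
\int\psi^2q\le C\{h(\sigma)+e\}^2,\qquad
\Big|\int\psi'q-J\Big|\le C\{h(\sigma)+e\}\,e/\sigma .
\]
Integrate over $a$, $v$ and the standards, using Lemma \ref{calib}, \eqref{eq:J}
and $h(\eta)\le Cc_0^\gamma h(\sigma)$. The event $\mathcal E^c$ is negligible,
since its probability is $o(\sigma^4)$ and $h(\sigma)\ge c\sigma$.
Unconditionally, we obtain
\[
\E\|\XI\|^2\le Cp\,h(\sigma)^2,\qquad
\E\Big(\frac\Lambda{\ell J}-1\Big)^2\le Cc_0^{2\gamma}+o(1)\quad(\sigma\to0).
\]
Choose $c_0$, and then $c_1$, so that the last expression is at most $1/32$ and
$\tan^2s\le2s^2$.

Let $\mathbf y=(n'\ell J)\inv\sum_i\XI_i$. Given all the standards, the $\XI_i$ are
independent. Splitting into conditional bias and variance, and using Jensen's
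inequality for the average over plates,
\[
\E\|\mathbf y-\Th\tan s\|^2\le\frac{s^2}{16}+\frac{Cp\,h(\sigma)^2}{n'J^2}.
\]
The vectors $\Beta+\mathbf y$ and $\Beta+\Th\tan s=\Beta_0/\cos s$ lie in the
tangent plane to the sphere at $\Beta$. The angle between them is at most their
distance, and \eqref{eq:J} completes the proof for ranks.

With raw responses take $T(v)=v\cos s$, so that $T(\tilde V_i)=V_i$ is observed,
and let $I=\{v:1/3\le H(T(v))\le2/3\}$. The bounds of Lemma \ref{calib} then hold
without any standards. \qed

\subsection{Proof of Lemma \ref{beta}}

From $r_2\le r_1$ and \eqref{eq:power} we get
$mr_2^{1+2\alpha}=p/n\ge c\,r_2^2m^{2-2\alpha}$, so $mr_2\le C$. Let $r=Mr_2$ with
$M$ large. We may assume that $r_2$ is below a small constant depending on $M$,
since otherwise the claim is trivial. Then $mr^{1+\alpha}\le1$. Also
$p/n\le Cr_2^{2\alpha}$ is small, so the pilot is within angle $1/4$ of $\Beta_0$
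with probability close to one.

The errors lie in $[0,1]$, so $V_i<V_j$ implies $(\x_i-\x_j)'\Beta_0\le1$. Let
$\hat\Beta$ be a unit vector within angle $1/4$ of the pilot such that
$(\x_i-\x_j)'\hat\Beta\le1$ whenever $i$ is ranked below $j$ on a common plate. If
there is none, use the pilot. With probability close to one $\Beta_0$ qualifies,
and then $\angle(\hat\Beta,\Beta_0)\le1/2$.

Take $\lfloor1/r\rfloor$ disjoint intervals of length $r$ in $[0,1]$. Call a pair
consisting of a plate and an interval \emph{good} if the plate has two wells $i,j$
such that
\begin{itemize}
\item $V_i$ is in the left half of the interval and $\varepsilon_i\le r$;
\item $V_j$ is in the right half of the interval and $\varepsilon_j\ge1-r$.
\end{itemize}
A given well is of each type with probability at least $cr^{1+\alpha}$. Looking
for the two types in disjoint halves of the plate shows that a pair is good with
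probability at least $c(mr^{1+\alpha})^2$. So the number $B$ of good pairs has
\[
\E B\ge c\,nm\,r^{1+2\alpha}=cM^{1+2\alpha}p .
\]
Within a plate, the events of being good are increasing functions of disjoint sets
of multinomial counts. Such functions are nonpositively correlated
\citep{joagdev}. Plates are independent, so the variance of $B$ is at most its
mean. Hence $B\ge cMp$ with probability at least $1-C/M$.

For each good pair choose one such $(i,j)$, using only the responses and errors.
The chosen wells are distinct, and
\[
(\x_i-\x_j)'\Beta_0=V_i-V_j+\varepsilon_j-\varepsilon_i\ge1-3r .
\]
Given the responses and errors, the projections of the vectors $\x_i-\x_j$
orthogonal to $\Beta_0$ are $B$ independent $\N(0,2I_{p-1})$ vectors. By the
Vapnik--Chervonenkis inequality for half-spaces, with probability tending to one
as $M\to\infty$, every unit $\Th\perp\Beta_0$ has $(\x_i-\x_j)'\Th\ge1$ for some
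chosen $(i,j)$. Write $\hat\Beta=\Beta_0\cos s+\Th\sin s$ with $0\le s\le1/2$. The
constraint for that $(i,j)$ gives $(1-3r)\cos s+\sin s\le1$. Thus
$\sin s\le3r+s^2/2$, and so $s\le5r$. \qed

\end{document}
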